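# Tight Example-to-Group Privacy Conversions for DP-SGD via Stopped Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the example-level guarantee of DP-SGD implies for groups of size $k$ when the hyperparameters are unknown. For Poisson and fixed batch size sampling, $(\varepsilon,\delta)$-DP implies $(k\varepsilon,\,ke^{(k-1)\varepsilon/2}\delta)$-DP for groups, which halves the exponent of the black-box conversion. We find the best possible group-level $\delta$ at $k\varepsilon$ exactly, and also the optimal conversion for Rényi DP. In both cases the Gaussian mechanism attains the bound.

## 1 Introduction

In round $i=1,\dots,T$, DP-SGD samples a batch $D_i$ from a dataset $D$ and sets

$$\theta_i=\theta_{i-1}-\eta\Big(\sum_{d\in D_i}\mathsf{clip}(\nabla\ell(\theta_{i-1},d))+\xi_i\Big),\qquad \xi_i\sim N(0,\sigma_i^2\mathbb I),$$

where gradients are clipped to norm 1. The batches come either from Poisson sampling with probabilities $q_i\in(0,1]$, or from uniform sampling with fixed sizes $1\le B_i\le n$ on datasets of size at least $n$. We call a choice of these parameters, made before training, a *configuration*. A configuration satisfies a privacy guarantee if the sequence of iterates satisfies it for every loss function. This is the kind of guarantee that privacy accountants report. Adjacency for groups of size $k$ means adding, or removing, at most $k$ examples.

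One way to obtain a group-level guarantee is to convert an example-level one.

**Lemma 1.1** (Lemma 2.2 in [Vad17]). *Every $(\varepsilon,\delta)$-DP mechanism is $(k\varepsilon,ke^{k\varepsilon}\delta)$-DP for groups of size $k$.*

The other way is to redo the accounting. Ganesh [Gan24], building on [CGST23], showed that Mixture of Gaussians (MoG) mechanisms describe the group privacy of a given configuration exactly. In his experiments this greatly improves on Lemma 1.1, and $\varepsilon$ grows almost linearly in $k$. However, the method needs the configuration as input, and gives no relation between the guarantees for different $k$. So we ask: **what is the best version of Lemma 1.1 if we are told only that the mechanism is DP-SGD?**

We answer this for both standard ways of stating the guarantee.

- **Approximate DP (Theorem 3.1).** An $(\varepsilon,\delta)$-DP configuration has a group-level $\delta$ at $k\varepsilon$ no larger than that of the Gaussian mechanism calibrated to $(\varepsilon,\delta)$. This value is at most $ke^{(k-1)\varepsilon/2}\delta$.
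- **Rényi DP (Theorem 3.4).** An $(\alpha,\alpha\rho)$-RDP configuration is $(\beta,\beta k^2\rho)$-RDP for groups at every order $1<\beta\le1+(\alpha-1)/k$. No finite bound holds at a larger order.

In particular, if the classical Rényi accountant certifies $(\varepsilon,\delta)$ for one example, then groups of every size $k$ get

$$\Big(k\varepsilon+\frac{k(k-1)\varepsilon^2}{4\ln(1/\delta)},\ \delta\Big)\text{-DP},$$

with no increase in $\delta$ (Corollary 3.6).

To our knowledge, the best earlier conversions are black-box. The factor in Lemma 1.1 can be lowered to $\sum_{j<k}e^{j\varepsilon}$, and [DRS22] gives a conversion for whole tradeoff curves. Neither improves the exponent $(k-1)\varepsilon$ (see Section 3.3). For Rényi DP, [Mir17] reaches order $\alpha/k$ when $k\le\alpha/2$ is a power of two. The $k^2\rho$ law holds for zCDP [BS16], which does not capture amplification by sampling. For truncated CDP it holds up to order $\alpha/k$ [BDRS18], so it says nothing once $k\ge\alpha$. The mechanism-specific analyses [SSKG24, CGM+24, JLYX24] take the configuration as input, as [Gan24] does. Among them, [CGM+24] compares a group with one example at integer Rényi orders, but gives the group $k$ times more noise.

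Section 2 collects the background and outlines the argument. Section 3 proves the two conversions and their tightness. Section 4 evaluates the bounds.

## 2 Likelihood Ratios

### 2.1 Definitions and Lemmas

For equivalent distributions $P,Q$ with $L=dP/dQ$, the hockey-stick and Rényi divergences are

$$H_a(P,Q)=\mathbb E_Q(L-a)_+,\qquad H_a(Q,P)=\mathbb E_Q(1-aL)_+,\qquad D_\alpha(P\|Q)=\frac{\ln\mathbb E_QL^\alpha}{\alpha-1}.$$

A mechanism is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}\le\delta$ for its outputs on all ordered adjacent pairs. It is $(\alpha,\gamma)$-RDP, for $\alpha>1$, if $D_\alpha\le\gamma$ for them. One pair of distributions *dominates* another if each of its hockey-stick divergences is at least as large. Its Rényi divergences are then at least as large too, since $x^\alpha=\alpha(\alpha-1)\int_0^\infty(x-a)_+a^{\alpha-2}da$.

For $N(\mu,1)$ and $N(0,1)$, in either order, $H_{e^\varepsilon}$ equals [BW18]

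$$g(\mu,\varepsilon):=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big).$$

For fixed $\varepsilon\ge0$, this increases continuously and strictly from 0 to 1 as $\mu$ ranges over $(0,\infty)$.

We call a nonnegative sequence *log-concave* if its support is an interval and $a_j^2\ge a_{j-1}a_{j+1}$. The next comparison is classical (see [Whi85]).

**Lemma 2.1.** *Let $\pi,\pi'$ be distributions on $\{0,\dots,k\}$ with equal means. Suppose that $\pi'$ is positive and $\pi_j/\pi'_j$ is log-concave. Then $\pi_0\le\pi_0'$, and $\mathbb E_\pi\varphi\le\mathbb E_{\pi'}\varphi$ for every convex $\varphi$.*

*Proof.* Assume $\pi\ne\pi'$. Then $I=\{j:\pi_j>\pi'_j\}$ is a nonempty interval, and $\sum_j(\pi_j-\pi'_j)u(j)=0$ for every affine $u$. If $0\in I$, taking $u(j)=j-\max I-\frac12$ makes this sum negative, a contradiction. Given a convex $\varphi$, choose an affine $u$ with $u\ge\varphi$ on $I$ and $u\le\varphi$ off $I$. Every term of $\sum_j(\pi_j-\pi'_j)(\varphi(j)-u(j))$ is then nonpositive. ∎

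Comparing with $Binom(k,p)$ gives the following, which is immediate when $p\in\{0,1\}$:

$$\text{if }\nu_j\big/\tbinom kj\text{ is log-concave and }\nu\text{ has mean }kp,\text{ then }\nu_0\le(1-p)^k.\tag{1}$$

For Rényi DP we also need a theorem of Chen.

**Lemma 2.2** (Theorem 1 in [Che23]). *Let $G$ be a standard Gaussian vector, and let $F$ be convex with $\mathbb Ee^{\lambda F(G)}<\infty$ for all $\lambda>0$. Then $\lambda\mapsto\lambda^{-1}\ln\mathbb Ee^{\lambda F(G)}$, extended by $\mathbb EF(G)$ at $0$, is convex on $\mathbb R$.*

We use standard stochastic calculus as in [RY99].

### 2.2 High-Level Strategy

We reveal the output of a round gradually, as a Brownian motion whose drift is the number of sampled group members. The proof for approximate DP has three steps.

1. After a change of time, the example-level problem is to test drift $\frac12$ against drift $-\frac12$ up to a stopping time $\tau$.
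2. By (1), the group-level problem is no easier than testing drift $\frac k2$ against $-\frac k2$ up to *the same* stopping time.
3. Among stopping times with a given example-level $\delta$, a deterministic one maximizes the group-level $\delta$. A deterministic time gives a Gaussian mechanism.

For Rényi DP, we show that a power of the group's moment is a subsolution of the heat equation solved by one example's moment.

### 2.3 Mixture of Gaussians Mechanisms

Let $Z$ be a standard Brownian motion. For a distribution $\pi$ on $\{0,\dots,k\}$, put

$$L_t^\pi=\sum_{j=0}^k\pi_j\,e^{jZ_t-j^2t/2}.$$

Then $L^\pi_v$ is the likelihood ratio of the mixture $\sum_j\pi_jN(jv,v)$ to $N(0,v)$, evaluated at a sample from the latter. We assign parameters to a round of DP-SGD as follows.

| Sampling | $\pi_j$ | $v$ | $q$ |
|---|---|---|---|
| Poisson | $\binom kjq^j(1-q)^{k-j}$ | $1/\sigma^2$ | sampling probability |
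| Fixed batch size | $\binom kj\binom n{B-j}/\binom{n+k}B$ | $4/\sigma^2$ | $B/(n+1)$ |

Let $P_k$ and $Q$ be the products over all rounds of the mixtures and of the centered Gaussians. Under $Q$, the ratio $L_k=dP_k/dQ$ is a product of independent factors $L_v^\pi$.

**Lemma 2.3** (Section 3 of [Gan24]). *The pairs $(P_k,Q)$ and $(Q,P_k)$ dominate DP-SGD under removal and addition, respectively, of at most $k$ examples. Both are attained by some loss function and pair of datasets.*

The statement in [Gan24] has constant parameters. Its proof and its tight instances work one round at a time, so they also cover varying parameters.

We use only two features of $\pi$.

**Definition 2.4.** A distribution $\pi$ is *$q$-admissible* if $\pi_j/\binom kj$ is log-concave and $(1-q)^k\le\pi_0<1$.

Both rows of the table are $q$-admissible. In the second row, $\binom n{B-j}$ is log-concave in $j$, and $\pi_0=\prod_{i=1}^k(1-\frac B{n+i})$. For $k=1$, both rows give the Bernoulli distribution with mean $q$.

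## 3 Reducing DP-SGD with Sampling to the Gaussian Mechanism

### 3.1 Approximate DP

**Theorem 3.1.** *Let $\varepsilon\ge0$ and $0<\delta<1$, and define $\mu$ by $g(\mu,\varepsilon)=\delta$. Every $(\varepsilon,\delta)$-DP configuration is $(k\varepsilon,g(k\mu,k\varepsilon))$-DP for groups of size $k$. Moreover,*

$$e^{-(k^2-1)\mu^2/8}\le\frac{g(k\mu,k\varepsilon)}{ke^{(k-1)\varepsilon/2}\,\delta}\le1.\tag{2}$$

*Proof.* Let $W$ be the coordinate process on continuous paths. Write $\mathbb E_b$ for expectation when $W$ is a Brownian motion with drift $b$ started at 0. Up to a bounded stopping time $\tau$, the likelihood ratio of drift $k/2$ to drift $-k/2$ is $e^{kW_\tau}$.

The following lemma is the main step. Its proof uses time changes to compare diffusions, a method due to Hajek [Haj85] (see also [Hob98]).

**Lemma 3.2.** *Every configuration has a bounded stopping time $\tau$, not depending on $k$, such that for all $k$ and all convex $\varphi\ge0$,*

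$$\mathbb E_Q\,\varphi(L_k)\le\mathbb E_{-k/2}\,\varphi(e^{kW_\tau}),$$

*with equality when $k=1$.*

*Proof.* First consider one round, with parameters $\pi,v,q$. Define

$$a(x)=\big(1-(1-q)e^{-x}\big)_+,\qquad A_t=\int_0^t\frac{du}{a(W_u)^2}\in[0,\infty],\qquad\tau=\inf\{t:A_t\ge v\}.$$

Since $a\le1$, we have $\tau\le v$.

For $s\le v$, let $X_s=\frac1k\ln L_s^\pi$, and consider the posterior distribution

$$\nu_j=\pi_je^{jZ_s-j^2s/2}/L^\pi_s.$$

Write its mean as $kp_s$, so that $0<p_s\le1$. Then $dL^\pi_s=kp_sL_s^\pi\,dZ_s$, and Itô's formula gives

$$dX_s=p_s\,dZ_s-\tfrac k2p_s^2\,ds,\qquad X_0=0.\tag{3}$$

The sequence $\nu_j/\binom kj$ is log-concave, as it is a product of log-concave sequences. Admissibility and (1) therefore give

$$\big((1-q)e^{-X_s}\big)^k\le\pi_0e^{-kX_s}=\nu_0\le(1-p_s)^k.$$

Thus

$$p_s\le a(X_s),\quad\text{with equality when }k=1.\tag{4}$$

Continue (3) after time $v$ with $p_s=1$, and let $C_s=\int_0^sp_u^2\,du$. By the Dambis–Dubins–Schwarz theorem, $X_s=W_{C_s}$, where $W$ is a Brownian motion with drift $-k/2$ in the time-changed filtration $(\mathcal G_t)$. Both $\zeta=C_v$ and $\tau=\tau(W)$ are stopping times of this filtration. By (4),

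$$A_\zeta=\int_0^v\frac{p_s^2}{a(X_s)^2}\,ds\le v.$$

Since $A$ is strictly increasing while finite, $\zeta\le\tau$. Optional sampling for the martingale $e^{kW_t}$ now gives

$$L_v^\pi=e^{kW_\zeta}=\mathbb E[e^{kW_\tau}\mid\mathcal G_\zeta].$$

When $k=1$ we have $A_\zeta=v$, so $\zeta=\tau$.

For $T$ rounds, perform this construction independently in each round, obtaining $W^i$ and $\tau_i$. Then $L_k$ is a conditional expectation of $\exp(k\sum_iW^i_{\tau_i})$, and equals it when $k=1$. Define $\tau$ on a single path by running the rules $\tau_1,\dots,\tau_T$ in succession, each on the increments after the previous one stops. By the strong Markov property, under any drift $W_\tau$ has the law of $\sum_iW^i_{\tau_i}$. Jensen's inequality finishes the proof. ∎

For any bounded stopping time $\tau$, denote the two hockey-stick divergences of the Brownian pair by

$$h_k^+(\tau)=\mathbb E_{-k/2}\big(e^{kW_\tau}-e^{k\varepsilon}\big)_+,\qquad h_k^-(\tau)=\mathbb E_{-k/2}\big(1-e^{k\varepsilon+kW_\tau}\big)_+.$$

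Let $\Lambda_t^x$ be the local time of $W$ at $x$. The next identity is a form of the local time formula for option prices [CJ90]. It expresses every group size under the same driftless law.

**Lemma 3.3.** $\displaystyle h_k^\pm(\tau)=\frac k2\,e^{k\varepsilon/2}\;\mathbb E_0\int_0^\tau e^{-k^2t/8}\,d\Lambda_t^{\pm\varepsilon}.$

*Proof.* Write $h_k^\pm(\tau)=\mathbb E_{-k/2}f(W_\tau)$ and $x=\pm\varepsilon$. In both cases $f(0)=0$ and $f''=kf'$ away from $x$. At $x$, the derivative $f'$ jumps by $ke^{k(\varepsilon+x)/2}$. Since $\tau$ is bounded, the Itô–Tanaka formula gives

$$h_k^\pm(\tau)=\tfrac k2e^{k(\varepsilon+x)/2}\,\mathbb E_{-k/2}\Lambda^x_\tau.$$

The density process of drift $-k/2$ with respect to drift 0 is $M_t=e^{-kW_t/2-k^2t/8}$. Integration by parts gives

$$\mathbb E_{-k/2}\Lambda_\tau^x=\mathbb E_0[M_\tau\Lambda^x_\tau]=\mathbb E_0\int_0^\tau M_t\,d\Lambda^x_t.$$

Finally, $W_t=x$ on the support of $d\Lambda^x$, so $M_t=e^{-kx/2-k^2t/8}$ there. ∎

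Now take $\tau$ from Lemma 3.2. By Lemmas 2.3 and 3.2, the hypothesis of the theorem says that $h_1^\pm(\tau)\le\delta$, and it suffices to bound $h_k^\pm(\tau)$. For the deterministic time $\mu^2$, we have $h_k^\pm(\mu^2)=g(k\mu,k\varepsilon)$.

The function $c(t)=e^{-(k^2-1)t/8}$ is nonincreasing, so for every path and every $t$,

$$\big(\mathbf 1_{t\le\tau}-\mathbf 1_{t\le\mu^2}\big)\big(c(t)-c(\mu^2)\big)\le0.$$

Integrate this against $\frac k2e^{k\varepsilon/2}e^{-t/8}\,d\Lambda_t^{\pm\varepsilon}$ and apply $\mathbb E_0$. Lemma 3.3, used for both $k$ and $1$, gives

$$h_k^\pm(\tau)-g(k\mu,k\varepsilon)\le ke^{(k-1)\varepsilon/2}\,c(\mu^2)\,\big(h_1^\pm(\tau)-\delta\big)\le0.$$

This proves the conversion. For (2), apply Lemma 3.3 at the time $\mu^2$ and use $c(\mu^2)\le c(t)\le1$ on $[0,\mu^2]$. ∎

### 3.2 Rényi DP

**Theorem 3.4.** *Let $\alpha>1$ and $\rho>0$. Every $(\alpha,\alpha\rho)$-RDP configuration is $(\beta,\beta k^2\rho)$-RDP for groups of size $k$, for all $1<\beta\le1+(\alpha-1)/k$.*

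*Proof.* We first prove a moment inequality for one round. Write $\|Y\|_p=(\mathbb EY^p)^{1/p}$.

**Lemma 3.5.** *Let $r=(\alpha-1)/k$, and let $\pi$ be $q$-admissible. Then*

$$\|L_v^\pi\|_{1+r}\le\big\|1-q+qe^{Z_v-v/2}\big\|_\alpha^k.$$

For binomial $\pi$ and integer $r$, this follows from the theorem of Sah, Sawhney, Stoner and Zhao that cliques maximize ferromagnetic partition functions [SSSZ20, Theorem 1.14]. Indeed, the two moments are then partition functions on the complete $(1+r)$-partite graph with parts of size $k$ and on the clique $K_\alpha$. Large groups require $r<1$, so we argue differently.

*Proof.* We start by reducing to the binomial case. Write $L_v^\pi=f(Z_v)$, where $f$ is increasing and log-convex. Then $\varphi(j)=\mathbb Ef(Z_v+jv)^r$ is increasing and convex. If $\pi$ has mean $kp$, then admissibility and (1) give $p\le q$. Let $L'=L_v^{Binom(k,q)}$. By Gaussian change of measure and Lemma 2.1,

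$$\mathbb E(L_v^\pi)^{1+r}=\sum_j\pi_j\varphi(j)\le\mathbb E\varphi(Binom(k,p))\le\mathbb E\varphi(Binom(k,q))=\mathbb E\big[L'(L_v^\pi)^r\big].$$

Hölder's inequality now gives $\|L_v^\pi\|_{1+r}\le\|L'\|_{1+r}$.

So let $\pi=Binom(k,q)$. If $q=1$, both sides of the lemma equal $e^{rk^2v/2}$. Assume $q<1$, and define

$$f_t(x)=\sum_j\binom kje^{jx-j^2t/2},\qquad F(t,y)=\ln\|f_t(y+Z_t)\|_{1+r}.$$

All functions below grow at most exponentially in $x$, uniformly for $t\le v$, so we may differentiate under expectations.

Fix $(t,y)$ and define a random pair $(X,J)$. The law of $X$ is that of $y+Z_t$, reweighted by $f_t^{1+r}$ and normalized. Given $X=x$, let $J=j$ with probability $\binom kje^{jx-j^2t/2}/f_t(x)$. With $m=(\ln f_t)'$, we have $m(X)=\mathbb E[J\mid X]$ and $m'(X)=\operatorname{Var}(J\mid X)$. Hence

$$F_y=\mathbb Em(X)=\mathbb EJ,$$

$$F_{yy}=\mathbb Em'(X)+(1+r)\operatorname{Var}m(X)=\operatorname{Var}J+r\operatorname{Var}m(X).$$

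Since $f_t(y+Z_t)$ is a martingale, Itô's formula applied to its $(1+r)$-th power gives $2F_t=r\,\mathbb E[m(X)^2]$. Combining these identities,

$$2F_t=F_{yy}+rF_y^2-\operatorname{Var}J.\tag{5}$$

Next we bound $\operatorname{Var}J$ from below. A Gaussian change of measure gives

$$\Pr[J=j]\ \propto\ \binom kj\,e^{jy}\;\mathbb Ef_t(y+Z_t+jt)^r.$$

The last factor is a mixture of log-convex functions of $j$, so it is log-convex. Thus the ratio of any positive binomial distribution on $\{0,\dots,k\}$ to the law of $J$ is log-concave. By Lemma 2.1, the variance of $J$ is at least that of the binomial with the same mean:

$$\operatorname{Var}J\ge F_y-F_y^2/k.$$

As $r+1/k=\alpha/k$, equation (5) yields $2F_t\le F_{yy}+\frac\alpha kF_y^2-F_y$. For $w=e^{\alpha F/k}$, this becomes

$$2w_t\le w_{yy}-w_y,\qquad w(0,y)=(1+e^y)^\alpha.$$

By Itô's formula, $w(v-u,\,y+Z_u-u/2)$ has nonnegative drift for $0\le u\le v$. It is a submartingale, because $0\le w_y\le\alpha w$ and $w$ grows at most exponentially. Therefore

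$$w(v,y)\le\mathbb E\big(1+e^{y+Z_v-v/2}\big)^\alpha.$$

Set $e^y=q/(1-q)$, so that $L_v^\pi=(1-q)^kf_v(y+Z_v)$. Multiplying by $(1-q)^\alpha$ gives

$$\|L_v^\pi\|_{1+r}^{\alpha/k}\le\mathbb E\big(1-q+qe^{Z_v-v/2}\big)^\alpha,$$

which is the claim. ∎

The rounds are independent under $Q$, so Lemma 3.5 gives $\|L_k\|_{1+r}\le\|L_1\|_\alpha^k$. It remains to treat smaller orders and the other adjacency direction. For $\lambda\notin\{0,1\}$, put

$$S_k(\lambda)=\frac{\ln\mathbb E_QL_k^\lambda}{\lambda(\lambda-1)}.$$

The function $\ln L_k$ is a convex Lipschitz function of a Gaussian vector. By Lemma 2.2, $\lambda^{-1}\ln\mathbb E_QL_k^\lambda$ is convex. It vanishes at $\lambda=1$, so its difference quotient $S_k$ is nondecreasing.

We have $D_\beta(P_k\|Q)=\beta S_k(\beta)$ and $D_\beta(Q\|P_k)=\beta S_k(1-\beta)$. For $1<\beta\le1+r$, both are therefore at most

$$\beta S_k(1+r)=\frac{\beta\ln\|L_k\|_{1+r}}r\le\frac{\beta k^2\ln\|L_1\|_\alpha}{\alpha-1}=\frac{\beta k^2D_\alpha(P_1\|Q)}\alpha.$$

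By Lemma 2.3, $D_\alpha(P_1\|Q)\le\alpha\rho$, and the theorem follows. ∎

The classical Rényi accountant converts $(\alpha,\alpha\rho)$-RDP into $(\varepsilon,\delta)$-DP using [Mir17, Proposition 3]:

$$\varepsilon=\alpha\rho+\frac{\ln(1/\delta)}{\alpha-1}.\tag{6}$$

**Corollary 3.6.** *Suppose a configuration is $(\alpha,\alpha\rho)$-RDP, and let $\varepsilon$ be given by (6). For every $k$, it is $(k\varepsilon+k(k-1)\rho,\ \delta)$-DP for groups of size $k$. Furthermore, $\rho\le\varepsilon^2/(4\ln(1/\delta))$.*

*Proof.* Apply (6) to the conclusion of Theorem 3.4 with $\beta=1+(\alpha-1)/k$. The resulting parameter is

$$k(k+\alpha-1)\rho+\frac{k\ln(1/\delta)}{\alpha-1}=k\varepsilon+k(k-1)\rho.$$

The AM–GM inequality applied to (6) gives $\varepsilon\ge2\sqrt{\rho\ln(1/\delta)}$. ∎

### 3.3 Tightness

**Both theorems are attained.** Take one round with $q=1$ and $\sigma=1/\mu$. Up to scaling, $(P_k,Q)$ is $(N(k\mu,1),N(0,1))$. This gives equality in Theorem 3.1 for every $\varepsilon,\delta,k$. With $\mu^2=2\rho$, it gives equality in Theorem 3.4 at every stated order. Since $\mu\to0$ as $\delta\to0$, (2) also shows that $ke^{(k-1)\varepsilon/2}$ is the smallest factor valid for all $\delta$.

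**Small sampling rates do not help.** Fix $\sigma$, $k$ and either sampling scheme, and let $q\to0$. In each round, $U=L_v^\pi-1$ has mean zero, is at least $-kq$, and satisfies

$$U=kq\,(e^{Z_v-v/2}-1)+O(q^2)$$

in every $L^p$ norm with $p<\infty$. Fix $\mu'<\mu$ and take $T\sim\mu'^2/(q^2(e^v-1))$. Expanding $\ln(1+U)$ and applying Lyapunov's central limit theorem shows that $\ln L_k$ converges in law to $N(-k^2\mu'^2/2,k^2\mu'^2)$. For $k=1$ this is the familiar limit from [DRS22].

Both $H_a(P_k,Q)=1-\mathbb E\min(L_k,a)$ and $H_a(Q,P_k)$ are expectations of bounded continuous functions, so they converge to their Gaussian values. These configurations are therefore eventually $(\varepsilon,\delta)$-DP, and they approach the bound of Theorem 3.1 as $\mu'\uparrow\mu$. The expansion $\mathbb E(1+U)^\lambda=1+\frac12\lambda(\lambda-1)\mathbb EU^2+O(q^3)$ gives the same conclusion for Theorem 3.4.

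**The Rényi order cannot be raised.** Take one Poisson round with $q=be^{-(\alpha-1)v/2}$, where $b=\min\{1,(\alpha-1)\rho\}$. The triangle inequality gives $\|L_1\|_\alpha\le1+b$. Since $S_1$ is nondecreasing, the round is $(\alpha,\alpha\rho)$-RDP. However,

$$\|L_k\|_\beta\ge q^ke^{(\beta-1)k^2v/2}=b^k\exp\Big(\frac{kv}2\big(k(\beta-1)-(\alpha-1)\big)\Big).$$

If $\beta>1+(\alpha-1)/k$, this diverges as $v\to\infty$.

**Converting the whole tradeoff curve is not enough.** Let $\psi(x)$ be the largest power of an example-level test of level $x$. The conversion in [DRS22, Theorem 2.14] bounds the group-level power by the iterate $\psi^{\circ k}(x)$. Fix $\varepsilon>0$, and compose a full-batch round satisfying $g(\mu',\varepsilon)=\delta/2$ with a round having $q=\delta/2$ and $\sigma\to0$. This configuration is $(\varepsilon,\delta)$-DP. In the limit, $\psi(0)\ge\delta/2$ and $\psi(x)\ge\Phi(\Phi^{-1}(x)+\mu')$. So the group-level $\delta$ given by that conversion is at least

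$$\psi^{\circ k}(0)\ge\Phi\big(\Phi^{-1}(\delta/2)+(k-1)\mu'\big)=\big(\tfrac12+o(1)\big)e^{(k-1)\varepsilon}\delta$$

as $\delta\to0$, where we used $\mu'|\Phi^{-1}(\delta/2)|\to\varepsilon$.

**Corollary 3.6 needs its Rényi hypothesis.** A single Poisson round with $q=\delta$ is $(0,\delta)$-DP. As $\sigma\to0$, its group-level $\delta$ at any fixed $\varepsilon'\ge0$ tends to $1-(1-\delta)^k$, which exceeds $\delta$ for $k\ge2$. Given only an $(\varepsilon,\delta)$ guarantee, Theorem 3.1 determines the best group-level $\delta$ at $\varepsilon'=k\varepsilon$. We have not determined it at other values of $\varepsilon'$.

## 4 Numerical Results

Suppose a model is reported to be trained with DP-SGD at $\varepsilon=1$ and $\delta=10^{-6}$, so that $\mu\approx0.2367$. The table gives the group-level $\delta$ at $k\varepsilon$ from each closed-form bound, rounded to two digits.

| $k$ | Lemma 1.1 | $\delta\sum_{j<k}e^{j\varepsilon}$ | Theorem 3.1 |
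|---|---|---|---|
| 4 | $2.2\cdot10^{-4}$ | $3.1\cdot10^{-5}$ | $1.6\cdot10^{-5}$ |
| 8 | $2.4\cdot10^{-2}$ | $1.7\cdot10^{-3}$ | $1.8\cdot10^{-4}$ |
| 12 | $>1$ | $9.5\cdot10^{-2}$ | $1.2\cdot10^{-3}$ |
| 16 | $>1$ | $>1$ | $5.7\cdot10^{-3}$ |

For fixed $\varepsilon>0$ and small $\delta$, the black-box bounds become vacuous at $k\approx\ln(1/\delta)/\varepsilon$. The bound of Theorem 3.1 is at most $\Phi(-\varepsilon/\mu+k\mu/2)$, so it stays below $1/2$ up to $k=2\varepsilon/\mu^2\sim4\ln(1/\delta)/\varepsilon$.

If the reported guarantee came from (6), Corollary 3.6 keeps $\delta=10^{-6}$. It gives $\varepsilon\approx4.2,\ 9.0,\ 14.4,\ 20.3$ for the four group sizes above. At this $\delta$, its quadratic term is smaller than its linear term whenever $k\varepsilon\le55$. For Rényi accounting, this proves a version of the near-linear growth observed in [Gan24] that holds for all configurations.
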